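\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\nd}[1]{\langle #1\rangle}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}

\title{Overtaking and Unilateral Stability Are Undecidable\\ in the Academic Collaboration Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Academic Collaboration game of Ma, Muthukrishnan, Thompson and Cormode, researchers reinvest their h-index in papers with at most two authors, and prefer one career to another if its h-index overtakes the other's. We ask how far such comparisons can be carried. We study \emph{calendars}: periodic schedules that ignore the state of the game and have each researcher put all her effort into one paper a year. If everybody has a coauthor every year, overtaking is decidable. If solo years are allowed, it is not: a single fixed calendar simulates a Turing machine whose input is written in the initial citation profiles. We also give a fixed strategy profile, which follows a calendar after its first year, for which it is undecidable from the initial citation profiles whether some researcher gains by deviating alone.
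\end{abstract}

\section{Introduction}

Academic life runs on a timetable. Terms spent working alone alternate with visits to a regular circle of colleagues, and the plan is seldom revised in the light of last year's citation counts. One might expect the outcome of such a routine to be easy to predict. We test this expectation in the \emph{Academic Collaboration (AC) game} of Ma et al.~\cite{MMTC}. Their equilibrium results rest on comparing h-index sequences under an overtaking criterion, for strategies built mainly from two habits: writing one paper a year alone, and writing one paper a year with a partner. Our question is: can the same comparisons be made for every periodic mixture of these two habits?

Our first result is that they can if nobody ever works alone, for any number of researchers and any initial publication records. Our second result is that they cannot once both habits are allowed, because the h-index is then able to carry out arbitrary computations. The researchers in our example test no conditions and keep no memory beyond the date, and their h-indices never differ by more than one. The computation is done by the definition of the h-index. Our main contributions are:
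\begin{itemize}
\item An algorithm that decides overtaking under any periodic rotation of perfect matchings (Theorem~\ref{thm:dec}).
\item A fixed periodic schedule of solo and joint years under which overtaking, as a function of the initial citation profiles, is undecidable. We determine its exact degree (Theorem~\ref{thm:over}).
\item A fixed strategy profile, periodic after one year, whose $1$-stability (stability against all unilateral deviations) is undecidable as a function of the initial citation profiles (Theorem~\ref{thm:nash}).
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{MMTC}. It shows that a lone researcher reaches h-index about $\sqrt{2n}$ in $n$ years while a fixed pair achieves linear growth. It also argues that fixed matchings are stable against static deviations but not against dynamic ones. Each comparison is made by hand, and we know of no published work on whether such comparisons are decidable. Known hardness results for the h-index concern finite problems, such as the NP-hardness of maximizing it by merging papers~\cite{KA,BKNSW}.

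Undecidability is known for other games. Examples are the existence of randomized Nash equilibria in limit-average games~\cite{UW} and reachability for replicator dynamics~\cite{AFP}. There the reduction may design the payoffs or transitions, whereas here they are given. Our dynamics form a system of nested recurrences, and Celaya and Ruskey~\cite{CR} designed a nested recurrence that is undecidable from its initial conditions. Theirs looks up earlier values at freely computed addresses. Our sequences are increasing, and level $v$ depends only on level $v-1$ and on levels near $v/2$.

We borrow several standard ideas. Turing machines are simulated by cellular automata as in~\cite{Smith}, and these are made one-way by shifting the tape~\cite{AC}. Threshold gates, one for each neighborhood of the automaton, are used for sandpiles in~\cite{Cairns}, building on~\cite{MN}. Our algorithm uses the usual method for showing that a nested recurrence is $2$-automatic; see~\cite{AS}.

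\section{Methodology}

We recall the game, define the strategies we study, and derive the recurrence that governs them. Table~\ref{tab:notation} lists the basic notation.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|}\hline
\textbf{Notation}&\textbf{Description}\\\hline
$h_t(a)$& h-index of player $a$ at the end of year $t$\\\hline
$Q_a(t)$& her research potential in year $t$, namely $h_{t-1}(a)+1$\\\hline
$T_a(v)$& number of years $t\ge1$ with $Q_a(t)<v$\\\hline
$N(t)$, $S(t)$& numbers of joint years and of solo years among $1,\dots,t$\\\hline
$\mathbf 1[\cdot]$& $1$ if the condition holds, and $0$ otherwise\\\hline
\end{tabular}
\caption{Basic notation}\label{tab:notation}
\end{table}

\subsection{The Academic Collaboration Game}

The following definitions are from~\cite{MMTC}. Each of finitely many players starts with a \emph{citation profile}, the finite multiset of citation counts of her papers. Her h-index is the largest $h$ such that at least $h$ of these counts are at least $h$. In year $t$, player $a$ divides $Q_a(t)$ indivisible units of potential among solo papers and papers with one coauthor. A paper immediately receives one citation per unit invested in it, and it belongs to those who invested a positive amount.

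An integer sequence $f_n$ \emph{overtakes} $g_n$ if $f_n\ge g_n$ for all large $n$ and $f_n>g_n$ infinitely often. A strategy profile is \emph{$k$-stable} if no nonempty set of at most $k$ players can change strategies so that the new h-index sequence of each member overtakes her old one.

\subsection{Calendars}

A \emph{calendar} is a periodic sequence of matchings on the players, one for each year. Matched players invest all their potential in one joint paper, and an unmatched player invests all of hers in one solo paper. Like the deviation in \cite[Theorem~10]{MMTC}, these strategies refer only to the year. A calendar is \emph{synchronous} if every matching is either perfect (a \emph{joint year}) or empty (a \emph{solo year}). It is \emph{perfect} if all years are joint.

For a synchronous calendar, let $L_a(v)=L'_a(v)-L''_a(v)$, where
\begin{align*}
L'_a(v)&=\#\{\text{joint years in which $a$'s paper has at most $v-2$ citations}\},\\
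L''_a(v)&=\#\{\text{initial papers of $a$ with at least $v-1$ citations}\}.
\end{align*}

\begin{lemma}\label{lem:rec}
Consider a synchronous calendar, and let $v>Q_a(1)$ and $w=\floor{v/2}$. Then $T_a(v-1)<T_a(v)<\infty$, and
\begin{gather}
T_a(v)=S(T_a(v-1))+v-1+L_a(v),\label{eq:rec}\\
\min_b N(T_b(w))\le L'_a(v)\le\max_b N(T_b(w)).\label{eq:sand}
\end{gather}
\end{lemma}

\begin{proof}
Each new paper has more citations than its author's current h-index, so the h-index is unbounded. Adding one paper raises it by at most one, which gives the strict inequality. At the end of year $T_a(v)$, player $a$ has exactly $v-1$ papers with at least $v-1$ citations, of which $L''_a(v)$ are initial. All her new papers with fewer citations have been written by then. They are the $L'_a(v)$ joint ones and the solo papers of years $t\le T_a(v-1)$. Counting her new papers gives~\eqref{eq:rec}. For~\eqref{eq:sand}, two potentials below $w$ sum to at most $v-2$, while two potentials of at least $w$ sum to more than $v-2$.
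\end{proof}

Note that $T_a(v)<T_b(v)$ exactly when $Q_a(t)\ge v>Q_b(t)$ for some $t$. Hence $h_n(a)$ overtakes $h_n(b)$ if and only if $T_a(v)\le T_b(v)$ for all large $v$, with strict inequality infinitely often.

\section{Evaluation}

We begin with perfect calendars, and then show what solo years add.

\subsection{Perfect Calendars}

\begin{theorem}\label{thm:dec}
Given a perfect calendar, initial citation profiles, and players $a_1,a_2$, it is decidable whether $h_n(a_1)$ overtakes $h_n(a_2)$.
\end{theorem}

\begin{proof}
Here $S=0$ and $N(t)=t$. Define $T^*(1)=0$ and $T^*(v)=v-1+T^*(\floor{v/2})$. The gaps $G(v)=T^*(v)-T^*(v-1)$ satisfy $G(2w+1)=1$ and $G(2w)=1+G(w)$ for $w\ge2$. Put $\delta_a(v)=T_a(v)-T^*(v)$.

For $v$ beyond a computable threshold, $L''_a(v)=0$ and \eqref{eq:rec} gives $\delta_a(v)=L'_a(v)-T^*(w)$, where $w=\floor{v/2}$. By~\eqref{eq:sand}, $|\delta_a(v)|\le\max_b|\delta_b(w)|$. So we can compute an integer $C\ge1$ with $|\delta_a(v)|\le C$ for all $a$ and $v$. Let $\Pi$ be the period of the calendar. The following quantity takes finitely many values:
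\[
\psi(v)=\big((\delta_a(v))_a,\ \min(G(v),2C+1),\ v\bmod\Pi,\ T^*(v)\bmod\Pi\big).
\]

We claim that, beyond a computable threshold, $\psi(2w)$ and $\psi(2w+1)$ can be computed from $\psi(w-2C),\dots,\psi(w+2C)$. This is clear for the last three coordinates. For the first, let $v\in\{2w,2w+1\}$. All years $t\le T^*(w)-C$ count toward $L'_a(v)$, and no year $t>T^*(w)+C$ does. For each year between, we know the matching, so it suffices to find $Q_b(t)-w$ for every $b$. Now $Q_b(t)\ge w+i$ if and only if $t>T_b(w+i)$. Since $T_b$ is strictly increasing, this fails for $i>2C$ and holds for $i<-2C$. For $|i|\le2C$ it is determined by $t-T^*(w)$, by $\delta_b(w+i)$, and by the gaps between $w$ and $w+i$, any one of which settles the question if it exceeds $2C$. This proves the claim.

Consequently, for all $w$ from a computable $V$ on, the window $(\psi(w-4C),\dots,\psi(w+4C))$ determines the windows at $2w$ and $2w+1$. Starting from the windows at $V,\dots,2V-1$, construct the finite directed graph of these transitions. A window occurs infinitely often exactly when it is reachable from a cycle of this graph. It remains to check that $\delta_{a_1}\le\delta_{a_2}$ at the center of every such window, with strict inequality for at least one.
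\end{proof}

The same algorithm compares a player's outcomes under two different perfect calendars, each preceded by finitely many arbitrary actions: simulate the opening years, then run the calendars on disjoint copies of the players.

\subsection{Signals Carried by Solo Years}

By~\eqref{eq:rec}, solo years let level $v-1$ influence level $v$. We now place the solo years so that each player carries exactly one bit from each level to the next.

Fix an even integer $\gamma\ge2$ and let $\theta(i)=2\gamma i+\floor{i/2}$. The joint years are the years $\theta(i)\pm1$. Extend this pattern, and with it $N$ and $S$, to all integers, with $N(0)=S(0)=0$. Then $N(\theta(i))=2i$. Let $\Delta=\theta(\gamma)$, let $M\ge2\Delta$ be even, and put $v_0=10M$. Define
\[
\Theta_g(v)=\theta\big(v-v_0-\gamma(g+1)\big),\qquad
\lambda_g(v)=N\big(\Theta_{g-1}(\floor{v/2})\big)=2\big(\floor{v/2}-v_0-\gamma g\big).
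\]
We have $\Theta_{g-1}=\Theta_g+\Delta$ and $\Theta_g(v)-\Theta_g(v-1)=2\gamma+\mathbf 1[v\text{ even}]$. Substitution gives
\begin{equation}\label{eq:ref}
\Theta_g(v)=S(\Theta_g(v-1))+v-1+\lambda_g(v).
\end{equation}

We view the integers $v\ge v_0$ as \emph{nodes} of a binary forest, in which $w$ has left child $2w$ and right child $2w+1$. \emph{Row} $g\ge0$ is $[2^gv_0,2^{g+1}v_0)$. Its \emph{left part} consists of the nodes below $15M2^g$, and its \emph{right part} of the others. The \emph{lead} of $a$ at node $v$ of row $g$ is $e_a(v)=\Theta_g(v)-T_a(v)$.

The leads will follow the \emph{signal process}, in which a player receives $+$, $-$ or nothing at each node. We also write these signals as $1,-1,0$. The signals $\iota_a(v)$ of row $0$ are given, and later rows are determined by two rules.
\begin{enumerate}
\item Each player scans each row from left to right with a bit that starts at $0$. A $+$ sets the bit to $1$, and a $-$ sets it to $0$. If a signal leaves the bit unchanged, she \emph{emits} that signal at that node.
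\item The \emph{$+$ matching} of node $w$ in row $g$ is the matching of year $\Theta_g(w)-1$, and its \emph{$-$ matching} is that of year $\Theta_g(w)+1$. If both members of a pair in the $+$ matching emit $+$ at $w$, both receive $+$ at both children of $w$. If exactly one does, both receive $+$ at the left child. The rule for $-$ is the same, with the $-$ matching and the right child. Opposite signals received at one node cancel.
\end{enumerate}

Call $\iota$ \emph{admissible} if it vanishes outside $(15M,16M)$ and $\iota_a(2w)\ge\iota_a(2w+1)$ for all $a,w$. In that case, for $v_0<v\le2v_0$, give player $a$ exactly
\begin{equation}\label{eq:init}
2(v_0-\floor{v/2})-\mathbf 1[v<14M]+\iota_a(v)
\end{equation}
initial papers with at least $v-1$ citations. This expression decreases weakly from $v_0-1$ to $0$, so such a profile exists and $Q_a(1)=v_0$. Additional papers with fewer than $v_0$ citations have no effect.

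\begin{lemma}\label{lem:signal}
Let $\iota$ be admissible, and suppose that in the signal process all bits are $0$ at the end of every row. Start the game from the profiles~\eqref{eq:init}.
\begin{enumerate}
\item[(a)] In the left part of each row, $e_a(v)$ depends on neither $a$ nor $\iota$.
\item[(b)] In the right part, $e_a(v)$ equals $a$'s bit just before $v$ plus the signal she receives at $v$.
\item[(c)] The h-indices of any two players always differ by at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v>v_0$ in row $g$, let $\rho_a(v)=\lambda_g(v)-L_a(v)$. Subtracting \eqref{eq:rec} from \eqref{eq:ref} gives
\begin{equation}\label{eq:lead}
e_a(v)=\big[S(\Theta_g(v-1))-S(T_a(v-1))\big]+\rho_a(v).
\end{equation}
Suppose $v-1$ is also in row $g$, with lead $e$. The year $\Theta_g(v-1)$ is solo and its two neighbors are joint. So the bracket is $0$ for $e\in\{-1,0\}$, is $1$ for $e\in\{1,2\}$, and lies in $[e+1,0]$ for all $e<0$.

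We prove (a) and (b) by induction on $g$, along with two more facts about the left part: the leads lie in $[-\Delta,0]$, and they vanish from node $j_g=2^g(14M+2\Delta)-\Delta$ on. Note that $j_g<15M2^g$. Signals in row $g$ lie below $16M2^g$, so (b) implies that all leads vanish at the last node of the row.

\emph{Left part.} In row $0$ we have $L'_a=0$, so $L_a(v)=\lambda_0(v)+\mathbf 1[v<14M]$. In later rows $L''_a=0$, and \eqref{eq:sand} and induction give $L_a(v)=N(T_a(\floor{v/2}))$. In both cases $L_a(v)$ is independent of $a$ and $\iota$, lies in $[\lambda_g(v),\lambda_{g-1}(v)]$, and equals $\lambda_g(v)$ for $v\ge j_g-\Delta$. The recurrence starts from $T_a=\Theta_{g-1}$, at $v_0$ if $g=0$ and at the last node of the previous row otherwise. This proves (a). Since $S$ is nondecreasing, \eqref{eq:rec} and \eqref{eq:ref} give $\Theta_g\le T_a\le\Theta_{g-1}$. From node $j_g-\Delta$ on, \eqref{eq:lead} raises a negative lead by at least one per node and keeps a zero lead at zero. So the leads vanish from $j_g$ on.

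\emph{Right part.} By~\eqref{eq:lead}, it suffices to show that $\rho_a(v)$ is the signal received at $v$. In row $0$ this is~\eqref{eq:init}. Let $g\ge1$, $w=\floor{v/2}$ and $\Theta=\Theta_{g-1}(w)$. By (b), a player emits $+$ at $w$ exactly when her lead is $2$, and $-$ exactly when it is $-1$. If all leads at $w$ vanish, then $\rho_a(v)=0$ by~\eqref{eq:sand}.

Otherwise $w-1$, $w$ and $w+1$ lie in row $g-1$ and have leads in $[-1,2]$. Consecutive values of $\theta$ differ by at least $4$. Hence all potentials are below $w$ in joint years before $\Theta-1$, are at least $w$ in joint years after $\Theta+1$, and satisfy
\[
Q_b(\Theta-1)=w-1+\mathbf 1[e_b(w)=2],\qquad Q_b(\Theta+1)=w-\mathbf 1[e_b(w)=-1].
\]
Suppose that $n_+$ members of $a$'s pair in the $+$ matching emit $+$, and $n_-$ members of her pair in the $-$ matching emit $-$. Her papers in years $\Theta-1$ and $\Theta+1$ then have $2w-2+n_+$ and $2w-n_-$ citations. As $\lambda_g(v)=N(\Theta)$, we get
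\[
\rho_a(2w)=\mathbf 1[n_+\ge1]-\mathbf 1[n_-=2],\qquad
\rho_a(2w+1)=\mathbf 1[n_+=2]-\mathbf 1[n_-\ge1].
\]
This is Rule~2, which completes the induction.

Finally, $T_a(v)\le T_b(v+1)$ for all $a,b,v$. This is trivial if the players agree at $v$ or at $v+1$, and otherwise follows from the leads being in $[-1,2]$. This proves (c).
\end{proof}

A \emph{burst of height $n$} consists of $n$ signals $+$ followed by $n$ signals $-$, at increasing nodes. If a player receives a concatenation of bursts, she absorbs the first $+$ and the first $-$ of each, emits all other signals, and ends with bit $0$. Thus bursts of height $1$ disappear, and two overlapping ones act as the inputs of an AND gate.

\subsection{A Calendar That Computes}

We store each tape cell as an interval between a $+$ and a $-$, with the intervals of adjacent cells overlapping. Rows double in length, which leaves room for new cells.

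\paragraph{The machine.}
Fix a Turing machine with a two-way infinite tape and two distinguished states, called $1$ and $2$. We may assume that it never halts, that its input and head start at tape cell $1$, and that its first step does not move the head. Let $\Gamma$ be the set of cell contents, each a tape symbol together with the state if the head is present. Let $\square$ be the blank and $\varphi:\Gamma^3\to\Gamma$ the local update rule. On $\Gamma'=\Gamma\cup\Gamma^2$, with $(\square,\square)$ identified with $\square$, define
\[
f(x,y)=(x,y),\qquad f\big((x,y),(y,z)\big)=\varphi(x,y,z)\qquad(x,y,z\in\Gamma),
\]
and let $f$ be arbitrary elsewhere.

A \emph{word} is a sequence of \emph{letters} $\sigma_0\cdots\sigma_\ell$, $\ell\ge2$, with $\sigma_0=\lend$, $\sigma_\ell=\rend$, and $\sigma_i=(\xi_i,i\bmod3)$ for $0<i<\ell$, where $\xi_i\in\Gamma'$. Put $\xi_0=\xi_\ell=\square$. The \emph{successor} of the word has $\lend$ in cell $0$, $\rend$ in cell $\ell+1$, and
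\[
F(\sigma_{i-1},\sigma_i)=\big(f(\xi_{i-1},\xi_i),\ i\bmod 3\big)
\]
in cell $i$ for $1\le i\le\ell$. Start with the initial configuration in cells $1,\dots,\ell-1$. After $2n$ successor steps, cell $i$ holds tape cell $i-n$ at time $n$. A letter \emph{shows state $j$} if its content lies in $\Gamma$ and includes state $j$. A word has at most one such letter.

Call $(\sigma,\sigma')$ \emph{legal} if $\sigma'$ can immediately follow $\sigma$ in a word. Because of the residues modulo $3$, if $(\sigma,\sigma')$ is legal then $\sigma\neq\sigma'$ and $(\sigma',\sigma)$ is not legal.

\paragraph{The players.}
Players come in \emph{units} of two twins. Matching two units means matching their first twins and their second twins. A unit whose twins are matched to each other is \emph{closed}. In this subsection twins always receive the same signals. So a closed unit that emits a signal receives it at both children. If it is matched with a silent unit instead, both units receive the signal at one child.

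There is an \emph{amplifier} unit for each letter, and there are three more amplifiers $X,Y,W$. A \emph{holder} is a unit with some \emph{ports}, each of which names one amplifier as its $+$ source and one as its $-$ source. A \emph{gate} is an ordered triple of holders with two ports each, and has an amplifier as its \emph{target}. Table~\ref{tab:gates} lists the gates.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Gate}&\textbf{First port}&\textbf{Second port}&\textbf{Target}\\\hline
one for each legal $(\sigma,\sigma')$&$\sigma,\ \sigma$&$\sigma',\ \sigma'$&$F(\sigma,\sigma')$\\\hline
left end&$\lend,\ \lend$&$\lend,\ \lend$&$\lend$\\\hline
right end&$W,\ X$&$W,\ X$&$\rend$\\\hline
next cell&$Y,\ Y$&$Y,\ Y$&$W$\\\hline
\end{tabular}
\caption{The gates. A port is given by its $+$ source and its $-$ source, which are the same for all three holders of a gate.}\label{tab:gates}
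\end{table}

Eight holders belong to no gate. Six \emph{spares} have one port each, with $+$ source $X$ and $-$ source $W$. For $j=1,2$, the \emph{observer} $O_j$ has a port for each letter showing state $j$, with that letter as both sources. We give $O_1$ the target $\lend$, and the other seven no target. Thanks to the spares, each amplifier is the $+$ source and the $-$ source of equally many ports.

Number all ports $1,\dots,P$, so that within a gate they come in the order of the holders, and each first port precedes the second. Fix an odd $J$ larger than the number of holders, and give the holders distinct nonzero \emph{classes} modulo $J$. Choose $p$ with $2^{p-1}>PJ$, and set
\[
B=2^p+2,\qquad q=p+B,\qquad r=q+2,\qquad\gamma=2^rJ.
\]
Add units so that each amplifier is the origin of its own cube $\{0,1\}^B$ of units. Finally, add two \emph{emitters} $E_X,E_Y$, each with three \emph{sinks} of its own.

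\paragraph{Addresses.}
Let $D$ be a large power of two, and write $2^k=2^rD$ and $K=2^kJ=\gamma D$. We take $M$ to be a multiple of $K$. Row $g$ has \emph{depth} $d=(g-1)\bmod D$, and its node $v$ has \emph{label} $(\gamma d-v-1)\bmod K$. If $\Theta_g(v)=\theta(i)$, this label is $(-i-1-2\gamma)\bmod K$. So assigning a $+$ matching and a $-$ matching to each label defines a synchronous calendar of period $\theta(K)$, independent of $M$.

For $0\le d<D$, $0\le u<2^r$ and $c\in\mathbb Z_J$, let $[d,u,c]$ be the label congruent to $\gamma d+u$ modulo $2^k$ and to $u-2^dc$ modulo $J$. Since $J$ is odd, each label has exactly one such form. We call $d$ its \emph{nominal depth}.

A \emph{mark} is a node $m$ of depth $0$ with $2^k\mid m+1$. Its class is $(m+1)\bmod J$. Write
\[
\nd{m,d,u}=2^d(m+1)-1-u,
\]
and call $u$ the \emph{offset}. The left and right children of this node have offsets $2u+1$ and $2u$. If $m$ has class $c$, $d<D$ and $u<2^r$, its label is $[d,u,c]$. The next lemma handles the larger offsets that we need.

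\begin{lemma}\label{lem:label}
If $D$ is large enough, then $D-q\ge k$, and no node $\nd{m,d,u2^{d-q}}$ with $m$ a mark, $q\le d<D$ and $0\le u<2^r$ has nominal depth $0$ or $p$.
\end{lemma}

\begin{proof}
The first claim holds because $k=r+\log_2D$. Fix $d_0\ge q+r$ with $2^{d-q-r}>d$ for all $d\ge d_0$, and let $D>Jd_0+2^{d_0}$. The nominal depth $d'$ of the node satisfies
\[
J(d-d')+\floor{u2^{d-q-r}}\equiv0\pmod D.
\]
Suppose $d'\in\{0,p\}$, so that $0<d-d'\le d$. If $d<d_0$, the left side lies strictly between $0$ and $D$, a contradiction. If $d\ge d_0$, then $\min(D,2^{d-q-r})$ divides $J(d-d')$, and hence $d-d'$. But it exceeds $d$, again a contradiction.
\end{proof}

\paragraph{The matchings.}
Fix such a $D$. The \emph{anchors} for sign $+$ are $(3,0)$ and the pairs $(1,c)$, where $c$ is the class of the third holder of a gate. The anchors for sign $-$ are $(2,0)$ and the pairs $(0,c)$ for the same classes $c$. Let $\varepsilon=1$ for sign $+$ and $\varepsilon=0$ for sign $-$. For each sign and each of its anchors $(u,c)$, choose integers
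\[
(u+1)2^{p-1}>U_1>\dots>U_P>u2^{p-1}
\]
such that
\begin{equation}\label{eq:class}
2^Dc-2^{D-p-1}(2U_j+\varepsilon)\equiv\text{class of the holder of port $j$}\pmod J.
\end{equation}
This is possible because the range contains at least $PJ$ integers, and any $J$ consecutive ones include a solution. Every unit is closed at every label, with the following exceptions.
\begin{enumerate}
\item[(M1)] At $[0,0,c]$, for both signs, the holder of class $c$ is matched with its target, if it has one.
\item[(M2)] At $[d,u,0]$, with $u=1,3,7$ for sign $+$ and $u=1,2,4$ for sign $-$, each emitter is matched with its first, second and third sink respectively if $d\ne0$. If $d=0$, then $E_X$ is matched with $X$ and $E_Y$ with $Y$.
\item[(M3)] For each sign and anchor $(u,c)$, at $[p,U_j,c]$ the holder of port $j$ is matched, for that sign, with the port's source of that sign.
\item[(M4)] At nominal depth $p+i$, $1\le i\le B$, for both signs, every cube is matched along direction $i$.
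\end{enumerate}
No unit is assigned two partners for the same label and sign.

An emitter \emph{runs on} marks $m<m'$ of class $0$ at depth $d$ if it emits $+$ at $\nd{m,d,u}$ for $u=7,3,1,0$ and $-$ at $\nd{m',d,u}$ for $u=4,2,1,0$. A row of depth $0$ \emph{encodes} the word $\sigma_0\cdots\sigma_\ell$ if it has marks $z_-<z<z_+$ of class $0$ and increasing triples of marks $\alpha_i,\beta_i$, ordered as sets by
\begin{equation}\label{eq:order}
\alpha_0<\alpha_1<\beta_0<\alpha_2<\beta_1<\dots<\alpha_{\ell+1}<\beta_\ell<z<\beta_{\ell+1},
\end{equation}
such that its emissions are exactly the following.
\begin{itemize}
\item $E_X$ runs on $z_-,z$, and $E_Y$ runs on $z,z_+$.
\item For each cell $0\le i\le\ell+1$, with $\sigma_{\ell+1}=W$, there is a gate with target $\sigma_i$ whose $j$th holder emits $+$ at the $j$th mark of $\alpha_i$ and $-$ at the $j$th mark of $\beta_i$, for $j=1,2,3$. Both marks have that holder's class. In cell $0$, we allow $O_1$ to replace the first holder.
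\end{itemize}

\begin{lemma}\label{lem:round}
If a row of depth $0$ encodes a word, then the row $D$ rows later encodes its successor. In each of these $D$ rows, every player receives a concatenation of bursts. At depth $p+1$, observer $O_j$ receives a burst of height $1$ if the word shows state $j$. Observers receive nothing else, except a burst of height $1$ at depth $1$ when $O_1$ replaces a holder.
\end{lemma}

\begin{proof}
We follow the rows in order, calling the last one depth $D$. Emissions at depth $1$ will have offset at most $7$, so their descendants up to depth $q$ have offset below $2^r$. At all these nodes, nominal depth equals depth.

\emph{Emitters.} A running emitter is closed at offset $0$, and by (M2) it meets a silent unit at its other emissions. In the next row it receives $+$ at offsets $15,7,3,1,0$ and $-$ at offsets $8,4,2,1,0$. So it keeps running, and at depth $D$ it runs on the rightmost descendants of its marks, which are marks of class $0$. A sink receives at most a burst of height $1$ in each row, and stays silent.

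\emph{Depth $1$.} By (M1), each emission of a holder is passed to the holder itself and to its silent target. Cells with the same letter are not adjacent, so by~\eqref{eq:order} they occupy disjoint intervals. Hence holders receive bursts of height $1$ and fall silent, while amplifier $\sigma_i$ receives a burst of height $3$ for cell $i$. By (M2), $X$ and $Y$ also receive one such burst each. In every burst, the offset and class of the third signal of each sign form an anchor for that sign.

\emph{Depths $1$ to $p$.} Amplifiers are closed at depths $1,\dots,p-1$. By induction on $d\le p$, each burst emits at depth $d$, for each sign, at all $2^{d-1}$ descendants of its third signal and at the rightmost descendant of its second. At depth $p$ the latter node has no label from (M3). Indeed, either its class is that of a second holder, or its class is $0$ and its offset is $7\cdot2^{p-1}$ or $4\cdot2^{p-1}$. So each burst delivers exactly one signal of a given sign to each port that has this amplifier as its source of that sign. These signals descend from the third signal of that sign, and appear from left to right in the order of the ports.

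\emph{Clearing the amplifiers.} An amplifier serves equally many ports of each sign, so at depth $p+1$ it again receives bursts, of height at most $2(2^{p-1}+1)=B$. At depth $p+i$, only the units of its cube spanned by the first $i-1$ directions receive signals, in bursts of height at most $B+1-i$. This follows by induction, because (M4) matches each of them with a silent unit, and both then receive bursts that are lower by one. From depth $q$ on, the cubes are silent.

\emph{Depth $p+1$.} Consider a holder in the gate for $(\sigma,\sigma')$. The cells carrying $\sigma$ or $\sigma'$ form isolated cells and isolated adjacent pairs $i-1,i$ carrying $\sigma,\sigma'$ in this order. By~\eqref{eq:order}, these groups occupy disjoint intervals. An isolated cell gives a burst of height $1$. A pair gives $+,+,-,-$ below $\alpha_{i-1},\alpha_i,\beta_{i-1},\beta_i$, so the holder emits $+$ below $\alpha_i$ and $-$ below $\beta_i$. This produces cells $1,\dots,\ell$ of the successor.

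A holder in any other gate receives one burst of height $2$, and emits the two signals from its second port:
\begin{itemize}
\item The left end gate produces cell $0$, below $\alpha_0$ and $\beta_0$.
\item The right end gate produces cell $\ell+1$, below $\alpha_{\ell+1}$ and $\nd{z,1,2}$.
\item The next cell gate produces cell $\ell+2$, below $\nd{z,1,3}$ and $\nd{z_+,1,2}$.
\end{itemize}
The nodes $\nd{z,1,3}<\nd{z,1,2}$ are the children of $z-1$, which lies between $\beta_\ell$ and $z$, and $\nd{z_+,1,2}$ is a child of $z_+-1>z$. So the new emissions are ordered as in~\eqref{eq:order}, with $\ell+1$ in place of $\ell$. Within each triple, the port numbering gives the right order. A spare receives a $+$ below $z_--1$ and a $-$ below $\beta_{\ell+1}$, which form a burst of height $1$. The observers receive the stated bursts.

\emph{Depths $p+1$ to $D$.} Suppose a holder emits at $\nd{m,p+1,2U_j+\varepsilon}$. While it is closed at its emissions, it receives bursts of height $2$ and emits again at the right children. It is closed at all these nodes before depth $D$, by Lemma~\ref{lem:label} from depth $q$ on. So at depth $D$ it emits at $\nd{m,D,2^{D-p-1}(2U_j+\varepsilon)}$. This is a mark because $D-p-1\ge k$, and it has the holder's class by~\eqref{eq:class}.
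\end{proof}

\paragraph{Writing the input.}
Given an initial word, we make row $1$ encode it, with $O_1$ as the first holder of cell $0$. For each required mark, of class $c$ say, choose its parent $w$ with $2^k\mid w+1$ and $2(w+1)\equiv c\pmod J$. The mark is $2w+1$. Take the parents distinct and in the required order, with $z_-$ to the right of $\alpha_0$.

For each pair of marks of a holder, with parents $w<w'$, give the holder $+$ at $w-1,w$ and $-$ at $w'-1,w'$. Give each emitter $+$ at $w-u$ for $u=15,7,3,1,0$ and $-$ at $w'-u$ for $u=8,4,2,1,0$, where $w<w'$ are the parents of its marks. For large $M$ all of this fits inside $(15M,16M)$, and it is admissible because the parents are odd. All emissions of row $0$ have nominal depth $D-1$, and those of the emitters have labels $[D-1,u,0]$. So the holders are closed, the emitters run as above, and row $1$ encodes the word.

\medskip
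We use the classical fact that the indices of infinite computably enumerable sets form a $\Pi^0_2$-complete set, whose complement is $\Sigma^0_2$-complete~\cite{Soare}. From now on, let the machine on input $(i_1,i_2)$ enumerate the sets with these two indices in parallel, entering state $j$ once for each new element of the $j$th set and at no other time.

\begin{theorem}\label{thm:over}
There are a finite set of players, a synchronous calendar, and two players $a_1,a_2$ for which the following problem is undecidable: given the initial citation profiles, does $h_n(a_1)$ overtake $h_n(a_2)$? It is many-one complete for the class of intersections of a $\Sigma^0_2$ set with a $\Pi^0_2$ set. Hardness holds even for instances in which no two h-indices ever differ by more than one.
\end{theorem}

\begin{proof}
Being eventually at least as large is a $\Sigma^0_2$ condition, and being larger infinitely often is a $\Pi^0_2$ condition. For hardness, let $a_j$ be a twin of $O_j$, and write the input as above. By Lemma~\ref{lem:round}, Lemma~\ref{lem:signal} applies. From row $3$ on, the leads of $a_1$ and $a_2$ agree, except in rows of depth $p+1$ whose word shows a state $j\in\{1,2\}$. In such a row $a_j$ is never behind the other player, and is ahead at some node. So $h_n(a_1)$ overtakes $h_n(a_2)$ exactly when set $i_1$ is infinite and set $i_2$ is finite. The last claim is Lemma~\ref{lem:signal}(c).
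\end{proof}

\subsection{Unilateral Stability}

We now let one researcher decide whether the machine runs. To obtain a result on stability, we must also rule out every other deviation, including those that use the state of the game.

Add two players $o_1,o_2$ and an opening year, numbered $0$. Let $a=a_1$, and define the strategy profile $s$ as follows. In year $0$, each $o_j$ invests all her potential in one paper with $a$. Player $a$ invests two units in the paper with $o_2$ (or one, if that is all she has), and the rest in the paper with $o_1$. Everyone else writes one solo paper. From year $1$ on, the players follow the calendar above, with $o_1,o_2$ forming a unit that is always closed. We ignore these two in the analysis of the calendar.

Write an input as above, with signals $\iota$. Player $a$ has $+$ at $x,x+1$ and $-$ at $x',x'+1$ for some even $x<x'$, and no player has a signal to the left of $x$. Let $Z$ be the profile~\eqref{eq:init} without signals. The profiles before year $0$ are these:
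\begin{itemize}
\item Player $a$ has $Z$, less one paper with $x-2$ citations and one with $x'$ citations.
\item Every other original player has her profile~\eqref{eq:init}, less one paper with $v_0$ citations.
\item Each of these players also has $v_0-1$ papers with $v_0-1$ citations, so her potential is $v_0$.
\item Players $o_1,o_2$ have any profiles giving potentials $x+1-v_0$ and $x'-3$.
\end{itemize}
The solo papers of year $0$ restore~\eqref{eq:init} for the original players other than $a$.

For $0\le y\le v_0$, let $s^y$ be the same as $s$, except that $a$ invests $y$ units with $o_2$ and $v_0-y$ with $o_1$. Thus $s=s^2$. She gains a paper with $x+1-y$ citations unless $y=v_0$, and one with $x'-3+y$ citations unless $y=0$.

\begin{lemma}\label{lem:dom}
No player other than $a$ can raise her h-index in any year by deviating alone from $s$. For every deviation by $a$, some $s^y$ gives her at least as large an h-index in every year.
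\end{lemma}

\begin{proof}
Compare the deviating run with a reference run. This is $s$ if the deviator is not $a$, and otherwise $s^y$, where $y$ is her investment in the paper offered by $o_2$. Suppose that some player $b$ reaches an h-index $\eta$ exceeding her reference value, and consider the first year in which this happens to anyone. Up to and including that year, every potential is at most its reference value, and that of $b$ is at most $\eta$.

We show that in each of these years $b$ gains at least as many papers with $\eta$ or more citations in the reference run, which is a contradiction. If $b$ is not the deviator, each of her papers has at most its reference number of citations. If she is, a paper in which nobody else invests can reach $\eta$ citations only by using all her potential. Except for $a$ in year $0$, she is offered at most one joint paper a year. So she gains at most one paper with $\eta$ or more citations, and her reference paper has at least as many citations. For $a$ in year $0$, each offered paper that she joins is at least as good under $s^y$. If she instead puts everything into some other paper, then $y=0$ and the paper with $o_1$ is better.
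\end{proof}

\begin{lemma}\label{lem:near}
The outcome for $a$ under $s^1$ overtakes her outcome under $s$ if and only if the machine enters state $1$ infinitely often. Her outcome under $s^3$ does not overtake her outcome under $s$.
\end{lemma}

\begin{proof}
After year $0$, player $a$ has a profile of the form~\eqref{eq:init}. Her signals are $\iota_a$ if $y=1$, a $+$ at $x$ and a $-$ at $x'+1$ if $y=2$, and none if $y=3$. So under $s^1$ the simulation runs as before.

If $y\in\{2,3\}$, only her twin emits in row $0$. Both receive a burst of height $1$ in row $1$, and $O_1$ falls silent. Amplifier $\lend$ then receives a burst of height $2$ instead of $3$. Up to depth $p$ it emits only at the rightmost descendants of its last $+$ and last $-$. The choice $U_P>u2^{p-1}$ excludes these nodes from (M3), so the burst reaches no port and is cleared by (M4). In effect, cell $0$ is absent.

The proof of Lemma~\ref{lem:round} applies unchanged to the remaining cells. Cell $0$ stays absent, and cell $i\in[1,\ell]$ of the successor is absent exactly when cell $i-1$ or $i$ was absent. After $n$ successor steps, therefore, cells $0,\dots,n$ are absent and the others are correct. At time $n\ge1$ the head is on a tape cell numbered at most $n$. After the corresponding $2n$ successor steps it is in a word cell numbered at most $2n$, which is absent. So $a$ eventually receives no signals.

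By Lemma~\ref{lem:signal}, her leads under $s^2$ and $s^3$ eventually agree. Her leads under $s^1$ are eventually at least as large, and are larger infinitely often exactly when state $1$ is shown infinitely often.
\end{proof}

The remaining choices of $y$ need not produce an orderly signal process. We show that each leaves a delay that is never recovered.

\begin{lemma}\label{lem:far}
If $y=0$ or $y\ge4$, then $a$ has a smaller h-index under $s^y$ than under $s$ in infinitely many years.
\end{lemma}

\begin{proof}
Consider $s^y$, treating the profiles after year $0$ as initial. In row $0$ the values $\rho_b(v)=\lambda_0(v)-L_b(v)$ are at most $-1$ for $v<14M$, at most $0$ for $v<x$, and at most $2$ throughout. Also $\rho_a(x-1)\le-1$, since at most one of $a$'s papers from year $0$ has $x-2$ or more citations. For $v\ge2v_0$ we have $L''_b(v)\le\mathbf 1[v\le26M]$, since only $a$'s paper with $o_2$ can count, and it has fewer than $26M$ citations. From~\eqref{eq:lead} and $e_b(v_0)=-\Delta$, all leads on $[v_0,14M)$ are negative. Hence
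\begin{equation}\label{eq:slack}
N(T_b(w))\ge N(\Theta_0(w))+1\qquad(v_0\le w<14M).
\end{equation}

We first show by induction on $v$ that
\begin{equation}\label{eq:conf}
T_b(v)\ge\Theta_g(v)\qquad\text{for all $b$, all $g\ge0$, and $v_0\le v<2^gx$.}
\end{equation}
This holds at $v_0$. For $v>v_0$ it suffices, by \eqref{eq:rec} and \eqref{eq:ref}, to check that $L_b(v)\ge\lambda_g(v)$. For $v<2v_0$ this follows from the bounds on $\rho_b$, because $\lambda_g\le\lambda_0-4$ when $g\ge1$. For $v\ge2v_0$ we have $g\ge1$ and $w=\floor{v/2}<2^{g-1}x$. So \eqref{eq:sand} and induction give $L'_b(v)\ge N(\Theta_{g-1}(w))=\lambda_g(v)$. If $L''_b(v)=1$, then $w<14M$, and \eqref{eq:slack} improves this bound by one. This proves~\eqref{eq:conf}.

Now put $w_g=2^gx-1$. We claim that $T_a(w_g)>\Theta_g(w_g)$ for all $g$. For $g=0$ this follows from \eqref{eq:lead}, \eqref{eq:conf} and $\rho_a(x-1)\le-1$. Assume it for $g$, and write $w=w_g$ and $\Theta=\Theta_g(w)$. By~\eqref{eq:conf}, all potentials up to year $\Theta$ are below $w$. In year $\Theta+1$ they are therefore at most $w$, and that of $a$ is still below $w$. So all her joint papers up to year $\Theta+1$ have at most $2w-1$ citations. Since $w_{g+1}=2w+1>26M$, we get
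\[
L_a(w_{g+1})\ge N(\Theta)+1=\lambda_{g+1}(w_{g+1})+1.
\]
With \eqref{eq:rec}, \eqref{eq:ref}, and \eqref{eq:conf} at $2w$, this gives the claim for $g+1$.

Under $s$, node $w_g$ is in the right part of row $g$ and precedes all signals, so $T_a(w_g)=\Theta_g(w_g)$ by Lemma~\ref{lem:signal}. Thus $a$ reaches each potential $w_g$ strictly later under $s^y$.
\end{proof}

\begin{theorem}\label{thm:nash}
There are a finite set of players and a strategy profile $s$, which follows a synchronous calendar after its first year, for which the following problem is $\Sigma^0_2$-hard, and hence undecidable: given the initial citation profiles, is $s$ $1$-stable?
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dom}, $s$ fails to be $1$-stable exactly when some $s^y$ is profitable for $a$. By Lemmas~\ref{lem:near} and~\ref{lem:far}, this happens exactly when the machine enters state $1$ infinitely often. So $s$ is $1$-stable if and only if set $i_1$ is finite.
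\end{proof}

The multi-player results of~\cite{MMTC} assume that the players start level. Judging a given deviation remains undecidable in that case, if the input is moved into the opening years.

\begin{corollary}
Consider a suitable fixed set of players, all starting with no publications. Given a finite list of opening actions, after which they follow $s$, it is undecidable whether $a$ obtains an overtaking outcome by moving one unit of potential as in $s^1$.
\end{corollary}

\begin{proof}
Add two mentors, who write one joint paper a year until their potentials exceed every citation count in the profiles above. Then, for each required paper with $c\ge2$ citations, spend one year on a paper in which its owner invests one unit and a mentor invests $c-1$. Throughout, all other potential goes into solo papers with one citation. Each original player, and each $o_j$, now has the required profile up to such papers, which have no effect. Afterwards the mentors work only with each other, and Lemma~\ref{lem:near} applies.
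\end{proof}

\section{Discussion}

Each of the two habits studied in~\cite{MMTC} is predictable by itself. Solo work has a closed form, and any periodic rotation of partners is described by a finite automaton. In combination they give each level of the h-index access to both the previous level and the level half as high, and this suffices for universal computation. No algorithm can therefore extend the comparisons of~\cite{MMTC} to a class of strategies that contains all calendars, with arbitrary initial profiles.

Our results have limits. Theorem~\ref{thm:nash} concerns $1$-stability, whereas~\cite{MMTC} mainly studies $2$-stability, and we do not prove that verifying $2$-stability is undecidable. Nor do we treat the static game, in which each player divides her potential in the same proportions every year. The number of players and the period of our calendar are enormous constants, and it would be interesting to know how few researchers suffice.

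Finally, the undecidable comparisons in Theorem~\ref{thm:over} are between h-indices that differ by at most one, so they say nothing against predicting growth rates. They show that the overtaking criterion, which rewards even a one-point lead, can require researchers to choose between options that no algorithm can rank.

\end{document}
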